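# Complexity of the High-Index Saddles of the Sherrington–Kirkpatrick Model in the Annealed Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the solutions of the Thouless–Anderson–Palmer (TAP) equations according to their number of unstable directions. We work in zero field, with GOE couplings, at any inverse temperature $\beta>1$. For every $\kappa>0$, the expected number of solutions with at least $\kappa\sqrt N$ negative Hessian eigenvalues is $\exp N[\Sigma_{\rm P}-\pi\kappa^2/2+o(1)]$. Here $\Sigma_{\rm P}$ is the supremum of the Bray–Moore functional on the boundary of Plefka's criterion, and it is strictly positive. It follows that, with high probability, no solution has index above $(\sqrt{2\Sigma_{\rm P}/\pi}+o(1))\sqrt N$. Whether a typical sample attains this order is left open. The main step is a sharp large deviation estimate at the spectral edge of a deformed GOE matrix.

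## Introduction

Below its critical temperature, the Sherrington–Kirkpatrick (SK) model is described by a free energy functional [2] whose stationary points were first counted by Bray and Moore [3]. That computation drops the modulus of the Hessian determinant, so its meaning depends on the signs of the Hessian eigenvalues.

Plefka [4] showed that the limiting spectrum of the Hessian is nonnegative, and that it touches zero only when a certain parameter $x_{\rm P}$ vanishes. Crisanti, Leuzzi, Parisi and Rizzo [1] pointed out that this leaves room for a sub-extensive number of negative eigenvalues.

How large can this number be? And how many solutions have that many unstable directions?

Later work concentrated on index zero and one. Aspelmeier, Bray and Moore [5] argued that the count is dominated by pairs formed by a minimum and a saddle of index one; see also [6, 7]. They expected $k$ negative eigenvalues to cost a factor $e^{-a_kN}$. They did not compute $a_k$, and left open the possibility that higher saddles have negative complexity.

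On the rigorous side, the Kac–Rice formula has been applied to TAP functionals in [8, 9], and the Hessian at approximate solutions was studied in [10]. Recent physics computations treat marginal states, or bias the count by a proxy for the index [11]. For spherical models the complexity is known at fixed and at extensive index [12]. To our knowledge, no previous work determines the scale of the index in the SK model.

We anticipate the main results. All of them concern zero field, GOE couplings and $\beta>1$.

*The annealed complexity depends on a large index $k$ only through $k/\sqrt N$.* It equals $\Sigma_{\rm P}-\pi k^2/2N$ when $k\to\infty$ with $k=O(\sqrt N)$. The coefficient $\pi/2$ depends neither on the temperature nor on the weight given to the free energy (Sec. I A).

*The constant $\Sigma_{\rm P}$ is positive throughout the glassy phase.* So the annealed complexity of solutions of index at least $k$ is positive for every fixed $k$. The proof uses the supersymmetric (BRST) relations of [1] with $B<0$ (Sec. I C).

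*With high probability the index is $O(\sqrt N)$ at every solution, and $O(\sqrt{N\log N})$ at every point of the cube* (Sec. III D).

The random matrix estimate behind these results is proved in Sec. II, and the count is carried out in Sec. III.

## I. Counting the TAP solutions by their index

### A. The annealed complexity at large index

Fix $\beta>1$. Let $J$ be symmetric, with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$. We thus keep the diagonal couplings, which are omitted in [1]. Brackets denote site averages or normalized traces, and $|\cdot|$ is the Euclidean norm. For $m\in(-1,1)^N$ put
$$y_i=\tanh^{-1}m_i,\qquad \chi_i=1-m_i^2,\qquad q=\langle m^2\rangle,\qquad x_{\rm P}=1-\beta^2\langle\chi^2\rangle .$$
The TAP free energy is
$$\beta F(m)=-\frac\beta2\,m\cdot Jm-\frac{N\beta^2}{4}(1-q)^2+\sum_i\Big(m_iy_i+\tfrac12\log\chi_i-\log2\Big).$$
Its stationary points, the TAP solutions, satisfy $Jm=h$, where $h=y/\beta+\beta(1-q)m$. On a solution $\beta F=Nf$, with
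$$f=\tfrac12\langle my+\log\chi\rangle-\log2-\tfrac{\beta^2}{4}(1-q^2).$$

The index of $m$ is the number of negative eigenvalues of $\nabla^2F(m)$. We study
$$Z_k(u)=\sum_{\text{solutions of index}\ \ge k}e^{u\beta F(m)} .$$

For a law $\mu$ of $y$ with finite second moment, define $q,x_{\rm P},f$ by the same formulas, with $\mu$-averages. Let $\gamma_v$ be the centered Gaussian law of variance $v$, and set
$$Q=\frac{\big(\langle my\rangle-\beta^2q(1-q)\big)^2}{4\beta^2q^2},\qquad S(\mu)=Q-{\rm KL}(\mu\,\|\,\gamma_{\beta^2q}).$$
This is the Bray–Moore functional at $B=0$, written in terms of the single-site law. Its values on Plefka's boundary define
$$\Phi_{\rm P}(u)=\sup\{S(\mu)+uf(\mu):\ x_{\rm P}(\mu)=0\},\qquad \Sigma_{\rm P}=\Phi_{\rm P}(0).$$

**Theorem 1.** *Let $\beta>1$ and $u\in\mathbb R$. Let $k\to\infty$ with $k/\sqrt N\to\kappa\in[0,\infty)$. Then*
$$\lim_{N\to\infty}\frac1N\log\mathbb E Z_k(u)=\Phi_{\rm P}(u)-\frac{\pi}{2}\kappa^2 .$$
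*Moreover, $\Phi_{\rm P}(u)$ is finite and $\Sigma_{\rm P}>0$.*

**Theorem 2.** *Let $\beta>1$ and $\xi>0$. With probability tending to one:*

*(a) every TAP solution has index at most $(\sqrt{2\Sigma_{\rm P}/\pi}+\xi)\sqrt N$;*

*(b) every $m\in(-1,1)^N$ has index at most $(\sqrt{2/(3\pi)}+\xi)\sqrt{N\log N}$.*

Below, $c$ and $C$ are positive constants independent of $N$. We repeatedly use Gaussian concentration: if $\mathcal O(J)$ is $L$-Lipschitz in Frobenius norm, then
$$\mathbb P(\mathcal O-\mathbb E\mathcal O\ge r)\le e^{-Nr^2/4L^2},\qquad \mathbb Ee^{\mathcal O-\mathbb E\mathcal O}\le e^{L^2/N}.\tag{1}$$

### B. The parameter $B$ and the lower edge of the spectrum

For a vector $a$ with positive entries, identified with a diagonal matrix, let
$$H(a)=a^{-1}+\langle a\rangle-J,$$
with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Then
$$\nabla^2F(m)=H(\beta\chi)-\frac{2\beta}{N}mm^T.\tag{2}$$
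For $a=\beta\chi$ we have $x_{\rm P}=1-\langle a^2\rangle$. We call $a$ *critical* if $\langle a^2\rangle=1$.

Put $a^B=a/(1+Ba)$. Directly from the definition,
$$H(a)=H(a^B)+e(B),\qquad e(B)=B\Big(\Big\langle\frac{a^2}{1+Ba}\Big\rangle-1\Big).$$
Up to a rescaling of $B$, the equation $e(B)=0$ is the saddle point equation whose two roots are discussed in Appendix A of [1]. We use the maximum of $e$ between those roots.

**Lemma 1.**

*(i) For all positive $a$, all $n\le N$ and $r>0$, the eigenvalues of $H(a)$ satisfy*
$$\mathbb P(\lambda_1+\dots+\lambda_n\le-nr)\le e^{-Nnr^2/4}.$$

*(ii) If $a\in(0,\beta]^N$, then $\mathbb P\big(\lambda_n\le x_{\rm P}^2/(64\beta^3)\big)\le e^{-cNnx_{\rm P}^4}$.*

*(iii) There is $c_1>0$ such that, if also $|x_{\rm P}|\le c_1$, then $H(a)=H(a^*)+e$. Here $a^*=a^B\le2\beta$ is critical, $|B|\le C|x_{\rm P}|$ and $0\le e\le Cx_{\rm P}^2$.*

*Proof.* Let $\mathsf g$ be a standard Gaussian vector. On the unit sphere, the increments of $\phi\cdot J\phi$ have smaller variance than those of $2\mathsf g\cdot\phi/\sqrt N$. The Sudakov–Fernique inequality gives
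$$\mathbb E\max_\phi\phi\cdot(J-a^{-1})\phi\le\mathbb E\max_\phi\Big(\frac{2\mathsf g\cdot\phi}{\sqrt N}-\phi\cdot a^{-1}\phi\Big)\le\mathbb E\langle a\mathsf g^2\rangle=\langle a\rangle .$$
So $\mathbb E\lambda_1\ge0$. The sum in (i) is $\sqrt n$-Lipschitz, and (1) proves (i).

Next, $e(0)=0$, $e'(B)=\langle(a^B)^2\rangle-1$ and $e''(B)=-2\langle(a^B)^3\rangle$. For $|B|\le1/(2\beta)$ we have $|e''|\le16\beta^3$. The choice $B=-x_{\rm P}/(16\beta^3)$ gives $e\ge x_{\rm P}^2/(32\beta^3)$, so (ii) follows from (i) applied to $a^B$.

If $|x_{\rm P}|$ is small, then also $e''\le-c$ on this interval. Taking $B$ to be the zero of $e'$ proves (iii). ∎

### C. The BRST relations and the complexity of Plefka's boundary

We prove that $\Sigma_{\rm P}>0$. At $u=0$, the BRST relations of [1] read $\Delta=-B$ and $\lambda=0$. They say that $y+Bm$ is Gaussian, and we use this law as a trial measure.

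Let $\mathsf g$ be a standard Gaussian variable and $\sigma>0$. Let $y$ be the unique solution of
$$y+B\tanh y=\sigma \mathsf g$$
with the same sign as $\mathsf g$. At this solution $1+B\chi>0$. The quantity $|y|$ is continuous in $(B,\sigma)$, and decreases strictly from $\infty$ to $0$ as $B$ runs over $\mathbb R$.

Hence there is a unique $B(\sigma)$, continuous in $\sigma$, for which $\beta^2\langle\chi^2\rangle=1$. For that value, $1-1/\beta\le q\le1$. By the intermediate value theorem we can also arrange $\sigma^2=\beta^2q$.

Suppose $B\ge0$. Then $m$ is a smooth, odd, nonlinear function of $\mathsf g$, with derivative $\sigma\chi/(1+B\chi)\le\sigma\chi$. The Gaussian Poincaré inequality would give $q<\sigma^2\langle\chi^2\rangle=q$. Therefore $B<0$.

A change of variables gives, for the law $\mu$ of $y$,
$${\rm KL}(\mu\|\gamma_{\beta^2q})=\langle\log(1+B\chi)\rangle-\frac{B\langle my\rangle}{\beta^2q}-\frac{B^2}{2\beta^2}.$$
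Completing a square gives
$$Q\ge-\frac{B\langle my\rangle}{\beta^2q}+B(1-q)-\frac{B^2}{\beta^2}.$$
Since $\beta^{-2}=\langle\chi^2\rangle$ and $-1<B\chi<0$, we conclude that
$$\Sigma_{\rm P}\ge S(\mu)\ge\Big\langle B\chi-\tfrac12B^2\chi^2-\log(1+B\chi)\Big\rangle>0 .$$

## II. Negative eigenvalues on Plefka's boundary

**Theorem 3.** *Fix $K\ge1$ and $c_0>0$. Let $a\in(0,K]^N$ be critical, let $c_0\sqrt N\le k\le\sqrt N\log N$, and let $r_N=o((k/N)^{2/3})$. Then*
$$\log\mathbb P\big(\lambda_k(H(a))<r_N\big)=-\Big(\frac\pi2+o(1)\Big)k^2 .$$

The sequence $a=a_N$ is arbitrary, so the estimate is uniform in $a$. No lower bound on its entries is needed.

For the limiting Airy process, a large deviation principle at speed $k^2$ is due to Zhong [13]. For deformed GOE matrices, large deviations of the extreme eigenvalue are treated in [14]. Neither covers the present regime. We use loop equations under a tilted measure, a method going back to Johansson [15]. The density we find has two bands, as in the index problem for the undeformed ensemble [16].

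### A. The tilted measure

Write $H=H(a)$, with unit eigenvectors $\phi_i$. Put
$$p=\langle a^3\rangle\in[1,K],\qquad \eta=p^{1/3}(k/N)^{2/3},\qquad \varepsilon=N^{-1/10},\qquad \ell=\lceil N^{9/20}\rceil .$$
Note that $N\eta^{3/2}=\sqrt p\,k$ and $N\eta^3\ge c$.

Let $I$ be a block of $\ell$ consecutive indices containing $k$, and let $L=\ell^{-1}\sum_{i\in I}\lambda_i$. For fixed $\theta\ge0$ define
$$d\mathbb P_\theta\propto e^{-tL}\,d\mathbb P,\qquad t=\theta k^2/2\eta .$$

Since $L$ is $\ell^{-1/2}$-Lipschitz, (1) and Jensen's inequality give
$$\mathbb E(d\mathbb P_\theta/d\mathbb P)^2\le e^{4t^2/N\ell}\le\exp N^{73/60+o(1)}.$$
By Cauchy–Schwarz, *events of $\mathbb P$-probability at most $e^{-cN^{5/4}}$ have $\mathbb P_\theta$-probability $o(1)$.*

Let $x(\theta)$ be the unique solution of $D(x,\theta)=\pi$, where
$$D(x,\theta)=\int_0^\infty\Big(x-s+\frac\theta s\Big)_+^{1/2}ds .$$
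It is continuous and strictly decreasing, and it vanishes at one point $\theta_*>0$.

**Proposition 2.** *Under $\mathbb P_\theta$, $L/\eta\to x(\theta)$ in probability.*

The proof occupies Secs. II B–II D.

### B. The resolvent equation

For $|z|\le1$ and ${\rm Im}\,z>0$, let
$$G=(H-z)^{-1},\qquad g_j=\langle a^jG\rangle,\qquad \delta=z+g_0-\langle a\rangle .$$
The identity $(H-z)G=1$ gives, for $j\ge1$,
$$X_j:=\langle a^j(J-g_0)G\rangle=g_{j-1}-\langle a^j\rangle-\delta g_j .\tag{3}$$

We integrate by parts along the vector field $V=(a^jG+Ga^j)/2$ on symmetric matrices. It satisfies
$${\rm tr}(JV)={\rm tr}(a^jJG),\qquad {\rm div}\,V=\tfrac12\big[{\rm tr}(a^jG)\,{\rm tr}\,G+{\rm tr}(a^jG^2)\big].$$
For a bounded Lipschitz observable $\mathcal O(J)$ we obtain
$$\mathbb E_\theta[X_j\mathcal O]=\mathbb E_\theta\Big[\Big(T_j+\frac{\langle a^jG^2\rangle}N\Big)\mathcal O\Big]+\frac2{N^2}\mathbb E_\theta[\partial_V\mathcal O],\tag{4}$$
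where the contribution of the tilt is
$$T_j=\frac{\theta\eta^2}{p\ell}\sum_{i\in I}\frac{\phi_i\cdot a^j\phi_i}{\lambda_i-z}.$$

Write $v={\rm Im}\,z$. We have $|T_j|\le\theta K^j\eta^2/v$ and $|\partial_Vg_i|\le K^{i+j}/v^3$. By (3), $|\partial_V\overline{X_j}|\le CK^{2j}/v^4$. Taking $\mathcal O=\overline{X_j}$ in (4) gives
$$\|X_j\|_{L^2(\mathbb P_\theta)}\le CK^j\Big(\frac{\eta^2}v+\frac1{Nv^2}\Big).$$
Hence $\Xi=\sum_{j\ge1}(2K)^{-j}|X_j|$ satisfies
$$\|\Xi(z)\|_{L^2(\mathbb P_\theta)}\le C\big(\eta^2/v+\eta^3/v^2\big).\tag{5}$$

Suppose $|\delta|\le1/(2K)$. Multiply (3) by $\delta^{j-1}$ and sum over $j$. The sum telescopes, and $\langle a^2\rangle=1$ cancels the term linear in $\delta$:
$$z+w(\delta)^2=-\sum_{j\ge1}\delta^{j-1}X_j,\qquad w(\delta)=\delta\Big\langle\frac{a^3}{1-\delta a}\Big\rangle^{1/2}.\tag{6}$$

On a disc $|\delta|\le c_2$, with $c_2$ depending only on $K$, the map $w$ is conformal and uniformly bi-Lipschitz. It preserves the real axis and the upper half-plane.

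Let $\delta_0(z)=w^{-1}(i\sqrt z)$, with $\arg z\in(0,2\pi)$. This function is analytic for small $z\notin[0,\infty)$ and real on the negative axis. In the upper half-plane,
$$|w(\delta)+i\sqrt z|\ge{\rm Im}(i\sqrt z)\ge\frac{{\rm Im}\,z}{2|z|^{1/2}}.$$
So for small $z$, whenever $|\delta|\le c_2$, Eq. (6) implies
$$|\delta|^2\le C(|z|+\Xi),\qquad |\delta-\delta_0|\le C\,\Xi\,\frac{|z|^{1/2}}{{\rm Im}\,z}.\tag{7}$$

### C. A priori bounds

**Size of $\delta$.** The function $\delta$ maps the upper half-plane into itself. Its Nevanlinna representation gives
$$|\delta(z)|\le3\,|\delta(iv)|\,\frac{|z|^2+v^2}{v\,{\rm Im}\,z}\qquad(v>0).\tag{8}$$

Consider the scales $v_n=2^{-n}\varepsilon$, $n\ge0$, with $v_n\ge\eta$. For $R\ge1$, let $\mathcal E_R$ be the event that
$$|\delta(i\varepsilon)|\le C\varepsilon^{1/3},\qquad \lambda_\ell\ge-\varepsilon,\qquad \Xi(iv_n)\le Rv_n\ \text{ for all these }n .$$
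Lemma 3 of Appendix A, Lemma 1(i) and (5) show that $\mathbb P_\theta(\mathcal E_R)\ge1-C/R-o(1)$.

On $\mathcal E_R$, for large $N$, induction on $n$ gives
$$|\delta(iv_n)|^2\le CRv_n .\tag{9}$$
Indeed, if $\delta(iv_n)=o(1)$, then (8) gives $|\delta(iv_{n+1})|\le c_2$, and (7) applies at the next scale.

**Eigenvalues far below zero.** Fix $v=v_n$. Consider the circle with diameter $[-4v,-v]$ and the polynomial
$$\omega(z)=\big[(z+v)(z+4v)/v^2\big]^{20}.$$
This polynomial is nonnegative on $\mathbb R$ and at least one on $[-3v,-3v/2]$. On the circle its modulus is $(3|{\rm Im}\,z|/v)^{20}$.

Let $n_v$ be the number of eigenvalues in $[-3v,-3v/2]$. By the residue theorem,
$$n_v\le\frac N{2\pi}\oint|\omega|\,|\delta-\delta_0|\,|dz| .$$
By conjugation it suffices to consider the upper semicircle. There, on $\mathcal E_R$, (8) and (9) give $|\delta|\le C_Rv^{3/2}/{\rm Im}\,z$. We split the semicircle into two parts.

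- Where ${\rm Im}\,z\ge C_Rv^{3/2}/c_2$, (7) applies. By (5), the integrand has expectation at most $C\eta^2v^{-3/2}$ on $\mathcal E_R$, with $C$ independent of $R$.
- On the remaining part, the integrand is at most $C_R'({\rm Im}\,z/v)^{19}v^{1/2}\le C_R''v^{10}$.

Since $Nv^{10}\le1$, we get
$$\mathbb E_\theta[n_v;\mathcal E_R]\le Ck(\eta/v)^{1/2}+C_R'''v.$$
Sum over the scales, and use $\lambda_\ell\ge-\varepsilon$ and $\ell=o(k)$. For every $\tau>0$,
$$\lim_{A\to\infty}\limsup_{N\to\infty}\mathbb P_\theta\big(\#\{i:\lambda_i\le-A\eta\}>\tau k\big)=0.\tag{10}$$

**Eigenvectors.** For small $s$, let $\tilde a=a/(1+sa^2)$. In operator norm,
$$H(\tilde a)=H+s(a-p)+O(s^2).$$
Fix $\tau\in(0,1)$. Suppose that $n=\lceil\tau\ell\rceil$ eigenvectors with $\lambda_i\le\varepsilon$ all satisfy $\phi_i\cdot a\phi_i<p-\tau$. Choose $s$ to be a small positive multiple of $\tau$. By Ky Fan's principle, the $n$ lowest eigenvalues of $H(\tilde a)$ then sum to at most $-cn\tau^2$.

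By Lemma 1(i), this has $\mathbb P$-probability at most $e^{-c_\tau N\ell}$. Deviations above $p+\tau$ are excluded in the same way, with $s<0$.

Set $\nu_N=\ell^{-1}\sum_{i\in I}\delta_{\lambda_i/\eta}$. For fixed $\zeta$ in the upper half-plane, it follows that
$$\frac{T_1(\eta\zeta)}\eta-\theta\int\frac{\nu_N(dx)}{x-\zeta}\longrightarrow0\tag{11}$$
boundedly in $\mathbb P_\theta$-probability. Indices with $\lambda_i>\varepsilon$ contribute only $O(\eta/\varepsilon)$ to either term.

### D. The solution at the edge

Let $Y_N(\zeta)=(p/\eta)^{1/2}\delta(\eta\zeta)$. This is a Nevanlinna function with measure
$$\rho_N=k^{-1}\sum_i\delta_{\lambda_i/\eta}.$$
By (8) and (9), the sequence $Y_N$ is tight for locally uniform convergence.

Pass to a subsequence along which $(Y_N,\nu_N)$ converges in law to $(Y,\nu)$, with $\nu$ a probability measure on $[-\infty,\infty]$. Let $\rho$ be the measure of $Y$. By (10), no mass escapes to $-\infty$. Thus $\rho(-\infty,x]$ is finite, and it is the limit of $\rho_N(-\infty,x]$ at continuity points.

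Divide (4) by $\eta$, with $j=1$ and $z=\eta\zeta$. Take for $\mathcal O$ a smooth, compactly supported function of finitely many values of $Y_N$. The terms behave as follows.

- By (5), $X_1/\eta$ is bounded in $L^2$. By (6), $X_1/\eta+\zeta+Y_N(\zeta)^2\to0$ in probability.
- The term $\langle aG^2\rangle/(N\eta)$ is bounded. Its modulus is also at most $C\,{\rm Im}\,Y_N(\zeta)/k$, so it tends to zero.
- The last term is $O(N^{-2}\eta^{-9/2})=O(N/k^3)$.

Together with (11), these facts give, almost surely and for all $\zeta$,
$$Y(\zeta)^2=-\zeta-\theta\int\frac{\bar\nu(dx)}{x-\zeta},\qquad\bar\nu=\mathbb E[\nu\mid Y].\tag{12}$$

In particular $|Y|^2\le|\zeta|+\theta/{\rm Im}\,\zeta$, so $\rho$ has no atoms. Also ${\rm Im}\,Y(iv)\sim\sqrt{v/2}$ as $v\to\infty$, so $\rho$ has infinite mass. Therefore
$$\{x:\rho(-\infty,x]=1\}=[x_1,x_2]$$
is a compact interval determined by $Y$. Since $i/k\to1$ uniformly on $I$, this interval carries $\nu$, and hence also $\bar\nu$.

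We claim that $\nu=\delta_{x_1}$. If $\theta=0$, then $Y=i\sqrt\zeta$ and $x_1=x_2$. Suppose that $\theta>0$ and $x_1<x_2$. On $(x_1,x_2)$ the function $Y$ is real and analytic, so by (12) $\bar\nu$ has no mass there. An atom of $\bar\nu$ at $x_2$ would force $Y(\zeta)^2\to-\infty$ as $\zeta\uparrow x_2$, which is impossible for real $Y$. So $\bar\nu=\delta_{x_1}$, and the claim follows.

Equation (12) now reads $Y^2=-\zeta+\theta/(\zeta-x_1)$. By Stieltjes inversion,
$$\rho(dx)=\frac1\pi\Big(x-\frac\theta{x-x_1}\Big)_+^{1/2}dx .$$
The condition $\rho(-\infty,x_1]=1$ becomes $D(x_1,\theta)=\pi$, so $x_1=x(\theta)$.

The extreme eigenvalues of the block, divided by $\eta$, are tight. Hence the mean $L/\eta$ of $\nu_N$ converges to $x(\theta)$. This proves Proposition 2. ∎

### E. The cost of $k$ negative eigenvalues

Let $\Lambda_N(\theta)=k^{-2}\log\mathbb E\,e^{-\theta k^2L/2\eta}$. By Proposition 2, for all $\theta,\theta'\ge0$,
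$$\Lambda_N(\theta')-\Lambda_N(\theta)\ge-\tfrac12(\theta'-\theta)x(\theta)-o(1).$$
Using this in both directions along a fine partition, we get
$$\Lambda_N(\theta)\to\Lambda(\theta)=-\frac12\int_0^\theta x(s)\,ds.$$
Appendix B shows that $\Lambda(\theta_*)=-\pi/2$.

For the upper bound, let $I$ end at $k$, so that $L\le\lambda_k$. Markov's inequality gives
$$\mathbb P(\lambda_k<r_N)\le e^{k^2(\Lambda(\theta_*)+o(1))}.$$

For the lower bound, let $I$ start at $k$, so that $L\ge\lambda_k$. Take $\theta>\theta_*$, so that $x(\theta)<0$. Undoing the tilt on the event of Proposition 2 gives
$$\mathbb P(\lambda_k<r_N)\ge e^{k^2(\Lambda(\theta)+\theta x(\theta)/2-o(1))}.$$
Letting $\theta\downarrow\theta_*$ proves Theorem 3. ∎

## III. Computation of the complexity

### A. The Kac–Rice formula

Throughout, $a=\beta\chi$ and $H=H(a)$. By Lemma 1(ii), the solution $m=0$ contributes at most $e^{CN-cNk}$ to $\mathbb EZ_k(u)$, and we discard it.

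For $m\ne0$ put $\hat m=m/|m|$. The vector $Jm$ is Gaussian, with covariance $q(1+\hat m\hat m^T)$, and is independent of the compression of $J$ to $m^\perp$.

Conditionally on $Jm=h$, the Hessian (2) therefore has the law of the following symmetric matrix $\mathcal A$. Its compression to $m^\perp$ is the compression $H'$ of the unconditioned matrix $H$, and
$$\mathcal A\hat m=b:=\frac{m/\chi-y-2\beta^2qm}{\beta|m|}.$$
Write $\alpha=\hat m\cdot b$, and let $b_\perp$ be the projection of $b$ on $m^\perp$. By interlacing, the indices of $\mathcal A$ and $H$ differ by at most one. Since $|\sinh s\cosh s-s|\le C|\tanh s|^3e^{2|s|}$, we also have
$$|b|\le C|m|^2e^{2|y|}.\tag{13}$$

We apply the weighted Kac–Rice formula [17, Thm. 6.4 and Prop. 6.5] on $(-1,1)^N\setminus\{0\}$. The indicator that the index is at least $k$ is lower semicontinuous in the Hessian, so it is an increasing limit of continuous weights. Inserting the Gaussian density of $Jm$ at $h$ and using $dm_i=\chi_i\,dy_i$, we find
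$$\mathbb EZ_k(u)=2^{-1/2}\int_{\mathbb R^N}\mathcal W\,\mathcal R\;dy,\tag{14}$$
where
$$\mathcal W=(2\pi\beta^2q)^{-N/2}\exp\Big(-\frac{|y|^2}{2\beta^2q}+NQ+Nuf\Big),$$
$$\mathcal R=e^{-N\langle a\rangle^2/2}\prod_ia_i\;\mathbb E\big[|\det\mathcal A|;\ {\rm ind}\,\mathcal A\ge k\big].$$

### B. The upper bound

In this subsection take $\varepsilon=k^{-1/8}$. Expand $\det\mathcal A$ in an eigenbasis of $H'$, and use
$$\det(H'-i\varepsilon)=\det(H-i\varepsilon)\;\hat m\cdot(H-i\varepsilon)^{-1}\hat m .\tag{15}$$
With (13), this gives
$$|\det\mathcal A|\le\varepsilon^{-2}(|b|+|b|^2)\,|\det(H-i\varepsilon)|\le CN^2|m|^2e^{4|y|}\,|\det(H-i\varepsilon)| .$$

The function $\log|\det(H-i\varepsilon)|$ is $\sqrt N/\varepsilon$-Lipschitz. Hölder's inequality with exponent $\sqrt N$, together with (1), yields
$$\mathbb E\big[|\det(H-i\varepsilon)|;\lambda_{k-1}<0\big]\le e^{\mathbb E\log|\det(H-i\varepsilon)|+o(N)}\;\mathbb P(\lambda_{k-1}<0)^{1-1/\sqrt N}.$$

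We distinguish two cases.

*Case $|x_{\rm P}|>\varepsilon$.* Hadamard's inequality bounds the expected logarithm by $CN-\sum_i\log a_i$. Lemma 1(ii) then gives
$$\mathcal R\le|m|^2e^{4|y|}\,e^{CN-cN\sqrt k}.\tag{16}$$

*Case $|x_{\rm P}|\le\varepsilon$.* Use Lemma 1(iii). The shift $e\le C\varepsilon^2$ changes the logarithm of the determinant by at most $Ne/\varepsilon=o(N)$, and $a^*_i/a_i\to1$ uniformly. Apply Lemma 3 to $a^*$, and also Theorem 3 if $\kappa>0$. Uniformly in $m$,
$$\mathcal R\le|m|^2e^{4|y|}\,e^{-N(\pi\kappa^2/2-o(1))}.\tag{17}$$

It remains to integrate. By Cauchy–Schwarz, $Q\le\langle y^2\rangle/(4\beta^2q)+\beta^2/4$. Moreover,
$$|f|\le C(1+\langle|y|\rangle),\qquad q^{-1/2}e^{-\langle y^2\rangle/(8\beta^2q)}\le C\langle y^2\rangle^{-1/2}.$$
Hence
$$\mathcal W\,|m|^2e^{4|y|}\le C^N\,(|y|^2/N)^{-N/2}\,|y|^2e^{-c|y|^2}.$$
In polar coordinates, the integral of the right side is at most $e^{CN}$. The part with $\langle y^2\rangle>R$ is at most $e^{CN-cNR}$. In particular, by (16), the region $|x_{\rm P}|>\varepsilon$ is negligible on the exponential scale.

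For small fixed $\tau$, consider the weakly compact set of laws
$$\{\mu:\ \langle y^2\rangle\le R,\ |x_{\rm P}|\le\tau\}.$$
On it $q$ is bounded below, because $(1-q)^2\le\langle\chi^2\rangle$. We can write $\mathcal W\,dy=e^{N\Psi}d\gamma_{\beta^2}^{\otimes N}$, where $\Psi$ is the following function of the empirical law:
$$\Psi=Q+uf-\tfrac12\log q-\frac{\langle y^2\rangle}{2\beta^2}\Big(\frac1q-1\Big).$$
On the compact set, $Q$, $f$ and $q$ are continuous and $\langle y^2\rangle$ is lower semicontinuous. So $\Psi$ is upper semicontinuous. Also,
$$\Psi-{\rm KL}(\mu\|\gamma_{\beta^2})=S+uf.$$

Sanov's theorem and Varadhan's upper bound [18] bound the exponential rate of the integral of $\mathcal W$ by the supremum of $S+uf$ on this set. Let $\tau\downarrow0$, using compactness, and then let $R\to\infty$. With (17), this proves the upper bound in Theorem 1.

### C. The lower bound

By monotonicity in $k$, we may assume $\kappa>0$. Fix $\mu$ with $x_{\rm P}(\mu)=0$ and $S(\mu)>-\infty$, and write $\mu(\cdot)$ also for its density. Under $\mu^{\otimes N}$, with probability tending to one,
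$$\langle y^2\rangle\le C,\qquad|x_{\rm P}|\le N^{-1/4},\qquad|\alpha|\ge N^{-2},\tag{18}$$
$$\log\mathcal W-\sum_i\log\mu(y_i)\ge N\big(S(\mu)+uf(\mu)-o(1)\big).$$

All but the condition on $\alpha$ follow from the law of large numbers and Chebyshev's inequality. For that condition, fix $y_2,\dots,y_N$. Then
$$\beta Nq\alpha=\sinh^2y_1-y_1m_1-d_1m_1^2-d_2m_1^4-d_0,$$
with $d_1,d_2$ bounded. Each such function of $y_1$ is analytic and nonconstant. By absolute continuity of $\mu$ and compactness, the probability that it lies in $[-\tau,\tau]$ tends to zero as $\tau\downarrow0$, uniformly in the coefficients.

By (14), it now suffices to show that $\mathcal R\ge e^{-N(\pi\kappa^2/2+o(1))}$ uniformly under (18).

Take $\varepsilon=N^{-1/10}$ and $\psi(\lambda)=\varepsilon^2/(\lambda^2+\varepsilon^2)$. Let $\mathcal G$ be the event that $\lambda_{k+1}(H)<0$, $|{\rm tr}J|\le N^{9/10}$, $\|J\|\le N$, and
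$${\rm tr}\,\psi(H)\le2N\varepsilon,\qquad\log|\det(H-i\varepsilon)|\ge-\sum_i\log a_i+\frac N2\langle a\rangle^2-o(N).$$

In Lemma 1(iii) we now have $e=O(N^{-1/2})$. By Theorem 3, the first condition has probability $e^{-N(\pi\kappa^2/2+o(1))}$. The others fail with probability at most $e^{-cN^{3/2}}$, by (1) and Lemma 3. Here the shift $e$ changes each of the last two quantities by at most $Ne/\varepsilon=O(N^{3/5})$. Thus
$$\mathbb P(\mathcal G)=e^{-N(\pi\kappa^2/2+o(1))}.$$

We must still exclude that $\det\mathcal A$ is too small on this rare event. To do so, replace $J$ by $J+s$, with $0\le s\le1/N$. On $\mathcal G$, this changes the Gaussian density by a factor $e^{o(N)}$. The new matrix $\mathcal A_s$ has index at least $k$, and
$$\det\mathcal A_s=\alpha\det(H''-s),\qquad H''=H'-b_\perp b_\perp^T/\alpha .$$
Averaging over $s$ and applying Jensen's inequality, we obtain
$$\mathbb E\big[|\det\mathcal A|;{\rm ind}\,\mathcal A\ge k\big]\ge e^{-o(N)}\,\mathbb E\Big[\exp\Big(N\!\int_0^{1/N}\!\log|\det(H''-s)|\,ds\Big);\mathcal G\Big].$$

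Considering $|\lambda|\ge\varepsilon$ and $|\lambda|<\varepsilon$ separately, one checks that
$$N\int_0^{1/N}\log|\lambda-s|\,ds\ge\log|\lambda-i\varepsilon|-C\psi(\lambda)\log N-\frac C{N\varepsilon}.$$
The function $\psi$ has total variation $2$, so interlacing gives ${\rm tr}\,\psi(H'')\le2N\varepsilon+4$. The error terms therefore sum to $o(N)$.

Finally, under (18) and on $\mathcal G$, both $\|H\|$ and $|b|$ are at most $e^{C\sqrt N}$. By (15) and the rank-one determinant formula,
$$\frac{|\det(H-i\varepsilon)|}{|\det(H'-i\varepsilon)|}\le\frac{\|H\|^2+\varepsilon^2}\varepsilon,\qquad\frac{|\det(H'-i\varepsilon)|}{|\det(H''-i\varepsilon)|}\le1+\frac{|b|^2}{|\alpha|\varepsilon}.$$
Both ratios are $e^{o(N)}$. Hence $\mathcal R\ge e^{-o(N)}\mathbb P(\mathcal G)$, as required.

Taking the supremum over $\mu$ gives the lower bound. Section III B showed that $\mathbb EZ_k(u)\le e^{CN}$, so $\Phi_{\rm P}(u)<\infty$. The trial measure of Sec. I C gives $\Phi_{\rm P}(u)>-\infty$ and $\Sigma_{\rm P}>0$. Theorem 1 is proved. ∎

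### D. The index in a typical sample

Theorem 2(a) follows from Theorem 1 at $u=0$ and Markov's inequality.

For (b), let $k=\lfloor(\sqrt{2/(3\pi)}+\xi)\sqrt{N\log N}\rfloor$. Round each $\chi_i$ up to a multiple $\chi_i'$ of $1/\lceil N^{1/3}\rceil$. Then
$$H(\beta\chi)\ge H(\beta\chi')-\beta N^{-1/3}.$$
By (2), an index above $k$ at any $m$ forces $\lambda_k(H(\beta\chi'))<\beta N^{-1/3}$ for some grid point $\chi'$.

This threshold is $o((k/N)^{2/3})$. By Lemma 1(ii), Lemma 1(iii) and Theorem 3, each such event has probability at most $e^{-(\pi/2-o(1))k^2}$. There are $e^{(1/3+o(1))N\log N}$ grid points, so the union bound proves (b). ∎

## Conclusions

The sub-extensive number of unstable directions allowed in [1] is at most of order $\sqrt N$ on TAP solutions, and this order is exact for the annealed count.

By (16), solutions of diverging index lie asymptotically on Plefka's boundary, where the spectrum of the Hessian touches zero. There, $k\asymp\sqrt N$ negative eigenvalues cost $e^{-(\pi/2+o(1))k^2}$, whatever the distribution of the magnetizations. Comparing this cost with $e^{N\Sigma_{\rm P}}$ fixes the scale of the index. In particular, the annealed complexity of solutions of index at least $k$ does not become negative at any fixed $k$.

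We have not proved a matching lower bound for a typical sample. The annealed count can be dominated by rare samples, so the quenched maximal index may be smaller than the bound in Theorem 2(a).

## Appendix A: The determinant and the resolvent away from the real axis

Regularizing the determinant and then using concentration is a standard device [19]. We need the following form, which is uniform in $a$.

**Lemma 3.** *Let $a\in(0,K]^N$ be critical, let $H=H(a)$, and let $N^{-1/10}\le\varepsilon\le\varepsilon_0(K)$. Each of the quantities*
$$\langle(H-i\varepsilon)^{-1}\rangle-\langle a\rangle,\qquad\frac1N\log|\det(H-i\varepsilon)|+\langle\log a\rangle-\frac12\langle a\rangle^2$$
*has mean $O(\varepsilon^{1/3})$. Each is also $O(\varepsilon^{1/3})$ outside an event of probability $e^{-cN^{3/2}}$.*

*Proof.* For $s\in[0,1]$ let
$$H_s=a^{-1}+s\langle a\rangle-\sqrt s\,J,\qquad z=i\varepsilon,\qquad G=(H_s-z)^{-1},\qquad g=\langle G\rangle.$$
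Integration by parts gives $\mathbb E[\sqrt sJG]=s\,\mathbb E[gG+G^2/N]$. The Gaussian Poincaré inequality gives ${\rm Var}\,g\le2/(N^2\varepsilon^4)$.

Set $\delta=z+s(\mathbb Eg-\langle a\rangle)$ and $M=(a^{-1}-\delta)^{-1}$, so that $\|M\|\le1/\varepsilon$. Averaging $(H_s-z)G=1$, multiplying by $M$ and taking the trace yields
$$\mathbb Eg=\langle M\rangle+r,\qquad|r|\le3/(N\varepsilon^4)\le3\varepsilon^6.$$
Since $M-a=\delta aM$, we get
$$z+sr=\delta-s\langle M-a\rangle=\delta\,(1-s\langle aM\rangle).$$

Taking imaginary parts in the first equality shows that $s\langle|M|^2\rangle\le1$. Using $\langle a^2\rangle=1$ and $\langle a^4\rangle\ge1$, we deduce
$${\rm Re}(1-s\langle aM\rangle)\ge\frac{1-s}2+\frac s2\langle|M-a|^2\rangle\ge\frac{|\delta|^2}{2(1+K|\delta|)^2}.$$
Hence $|\delta|^3\le4\varepsilon(1+K|\delta|)^2$, and so $\delta=O(\varepsilon^{1/3})$. It follows that $\mathbb Eg-\langle a\rangle=\delta\langle aM\rangle+r=O(\varepsilon^{1/3})$, uniformly in $s$.

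The same integration by parts gives
$$\frac d{ds}\frac1N\mathbb E\log|\det(H_s-z)|=\frac12\langle a\rangle^2-\frac12{\rm Re}\,\mathbb E\Big[(g-\langle a\rangle)^2+\frac{\langle G^2\rangle}N\Big]=\frac12\langle a\rangle^2+O(\varepsilon^{2/3}).$$
At $s=0$ the normalized logarithm is $-\langle\log a\rangle+O(\varepsilon^2)$. Integrating over $s$ proves the statements about the means.

Both quantities are $N^{-1/2}\varepsilon^{-2}$-Lipschitz. By (1), a deviation of size $\varepsilon^{1/3}$ has probability at most $4e^{-cN^2\varepsilon^{14/3}}$, which suffices. ∎

## Appendix B: The constant $\pi/2$

We show that $\int_0^{\theta_*}x(\theta)\,d\theta=\pi$.

For $\theta>0$, write
$$x-s+\frac\theta s=\frac{(s_+-s)(s+s_-)}s,\qquad s_\pm>0.$$
Put $R=s_++s_-$ and $\tau=s_+/R$. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals with parameter $\tau$, and $\mathbf K',\mathbf E'$ those with parameter $1-\tau$. The substitution $s=s_+\cos^2\varphi$ gives
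$$D_x=\sqrt R\,\big(\mathbf E-(1-\tau)\mathbf K\big),\qquad D_\theta=\mathbf K/\sqrt R .$$

Let $\Gamma(x,\theta)=D(-x,\theta)$. Changing the sign of $x$ exchanges $\tau$ and $1-\tau$. Legendre's relation then gives
$$D_x\Gamma_\theta-D_\theta\Gamma_x=\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2 .$$
So along the curve $D=\pi$ we have $d\Gamma/d\theta=\pi/(2D_x)$.

The scaling $D(cx,c^2\theta)=c^{3/2}D(x,\theta)$ implies $xD_x+2\theta D_\theta=3\pi/2$ on this curve. Since $x'(\theta)=-D_\theta/D_x$, it follows that
$$x-2\theta x'=3\,\frac{d\Gamma}{d\theta}.$$

At $\theta=0$ we have $\Gamma=0$. At $\theta=\theta_*$ we have $x=0$, so $\Gamma=D=\pi$. Integrating by parts from $0$ to $\theta_*$ gives $3\int_0^{\theta_*}x\,d\theta=3\pi$. ∎
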